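# Feedback Thresholds for Source-Channel Separation over Phase-Incoherent Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate source and channel coding is optimal for lossless transmission over a Gaussian multiple access channel whose transmitters do not know the phase shifts. We ask how much feedback it takes to make this false. There are $K$ transmitters with per-codeword power constraints, the phases are fixed over the block, the error probability must vanish, and the entire feedback takes one of $L$ values. For $L=2$, separation remains optimal for all sources and gains. For $L=3$ and any $K\ge2$, it fails for suitable common sources.

When every transmitter has received signal-to-noise ratio $p$, the supremum of the transmissible joint entropies is $\ln(1+p\,\Gamma(K,L))$ for a max-min quantity $\Gamma$, against $\ln(1+pK)$ for separation. For $3\le L\le K$, we show that $\Gamma-K$ lies between constant multiples of $L$ and of $L\ln(eK/L)$. When $K$ and $L/K$ tend to infinity, we determine $\Gamma$ to first order; it is $K\ln(L/K)$ if $\ln L=o(K)$. Hence, for fixed $p$ and growing $K$, the joint entropy lost by separation vanishes if and only if $L=o(K)$.

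## I. Introduction

Transmitters that observe correlated sources can correlate their channel inputs, and for this reason separate source and channel coding is in general suboptimal on a multiple access channel (MAC) [3]. On a wireless channel, however, correlated inputs add constructively only if their phases are aligned. Phase information usually reaches the transmitters through feedback, which is scarce.

For the phase-incoherent MAC (PI-MAC) with no feedback at all, Abi Abdallah, Knopp and Caire proved the following separation theorem. Here $p_k$ is the received signal-to-noise ratio of transmitter $k$.

**Theorem 1** ([2]). *Reliable communication over a two-user PI-MAC:* Sources $(U_1,U_2)$ can be reliably sent only if
$$H(U_1|U_2)\le\ln(1+p_1),\quad H(U_2|U_1)\le\ln(1+p_2),\quad H(U_1,U_2)\le\ln(1+p_1+p_2).$$
If the inequalities are strict, separate coding suffices.

Under gain conditions, such theorems were obtained for relay networks by Murin, Dabora and Gündüz [4], and for cooperative and interference networks by Saffar, Alian and Mitran [1]. Unknown delays were treated later in [5]. The key lemma of [1] rests on one fact: for any input covariance matrix, some phase vector removes all coherent gain.

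In this paper we ask how much feedback this fact survives. A receiver that can send one of $L$ messages chooses among $L$ covariance matrices, and a single phase vector must now defeat all of them. We have not found this question in the literature.

Coding theorems for compound MACs with quantized state information are known [6], but they do not evaluate the resulting optimization. Work on limited-feedback beamforming mostly concerns averages over the channel [7], [8]. On average, feedback helps at once: for fixed $L$ and many unit-power transmitters, the best of $L$ random beams has mean power about $(1+\frac12+\dots+\frac1L)K$. Closer to our question, full diversity requires at least $K$ beams [9], since fewer beams have a common null vector. That argument does not apply to covariance matrices of higher rank, which combine beamforming with space-time coding [10].

Our results are as follows.

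- **One bit is useless.** Separation remains optimal for $L=2$, for all sources, gains and $K$. Three feedback values break it.
- **Below $\log_2K$ bits, $b\ge2$ bits are worth about $2^b$ extra transmitters.** This holds for equal received powers, up to a factor of order $\ln(eK/L)$, where $L=2^b$.
- **Above $\log_2K$ bits, only the excess counts.** For equal received powers and $K,\,L/K\to\infty$, we find the power gain over separation to first order. It is $\ln(L/K)$ when $\ln L=o(K)$.

The converses use discrepancy theory. The order $K\ln(L/K)$ is the one in Spencer's theorem [11]; the work here lies in the leading constant and in the additive estimate for $L\le K$, both for matrices of arbitrary rank. We borrow constrained random walks from Lovett and Meka [12], steps orthogonal to the gradient of a quadratic form from Bansal, Dadush and Garg [13], and tangential steps from exit games such as that of [14].

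Section II gives the model and two lemmas. Section III reduces the coding problem to a problem about quadratic forms. Sections IV, V and VI prove the three results above, and Section VII concludes with a conjecture.

## II. Network Model and a Key Lemma

Entropies are in nats, and $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbb T$ for the unit circle and $\mathbb D$ for the closed unit disc.

### A. The PI-MAC with Finite Feedback

The sources $(U_1,\dots,U_K)$ have finite alphabets and are i.i.d. over time. After absorbing the path gains and the noise power into the inputs, the channel is
$$Y_i=\sum_{k=1}^K e^{j\theta_k}X_{ki}+Z_i,\qquad i=1,\dots,n,$$
with i.i.d. noise $Z_i\sim\mathcal{CN}(0,1)$. The vector $\theta$ is fixed over the block and known only to the receiver. All nodes may share a random variable $\omega$, independent of the sources, phases and noise.

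**Definition 1.** *Code with $L$-valued feedback:* Before time $i$, the receiver noiselessly broadcasts a symbol $f_i=f_i(\theta,Y^{i-1},\omega)$. For each $\omega$, the whole sequence $f^n$ has at most $L$ possible values. The input $X_{ki}$ is a function of $(U_k^n,f^i,\omega)$. For every source sequence and every possible feedback sequence,
$$\sum_i|X_{ki}|^2\le np_k,$$
where $p_k>0$. The receiver estimates all the sources from $(Y^n,\theta,\omega)$.

**Definition 2.** The sources *can be reliably sent* if there are codes whose block error probability tends to zero uniformly in $\theta$ as $n\to\infty$, with $K$ and $L$ fixed. A *separate scheme* compresses each source to an index and sends the indices with a channel code that is reliable for independent uniform messages. The channel code may use the feedback.

For a nonempty set $B$ of transmitters, define
$$\Gamma_B(L)=\max_{\Sigma_1,\dots,\Sigma_L}\ \min_{z\in\mathbb T^B}\ \max_{1\le\ell\le L}\ z^*\Sigma_\ell z, \tag{1}$$
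where the $\Sigma_\ell$ are positive semidefinite matrices indexed by $B$ with $(\Sigma_\ell)_{kk}\le p_k$. We write $\Gamma_{[K]}(L)$ when $B$ contains all transmitters, and $\Gamma(K,L)$ for its value when every $p_k=1$. Also, $\|x\|_\ell^2=x^*\Sigma_\ell x$.

### B. Key Lemma

The following lemma extends the key lemma of [1] from one matrix to two.

**Lemma 1.** For any Hermitian $K\times K$ matrices $\Sigma_1,\Sigma_2$, there is $z\in\mathbb T^K$ with $z^*\Sigma_\ell z\le\operatorname{tr}\Sigma_\ell$ for $\ell=1,2$.

*Proof.* We have
$$z^*\Sigma_\ell z-\operatorname{tr}\Sigma_\ell=\sum_{k}2\operatorname{Re}\Big(z_k\sum_{i<k}\bar z_i(\Sigma_\ell)_{ik}\Big).$$
Choose $z_1,z_2,\dots$ in order. For each $\ell$, the values of $z_k$ that make the $k$th term nonpositive include a closed half circle. Two closed half circles always meet. ∎

### C. A Rounding Lemma

We use two published results.

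- *Partial coloring* (Rothvoss [15]). There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\nu\ge1/\kappa$, let $\mathcal H\subseteq\mathbb R^\nu$ be a subspace of dimension at least $(1-\kappa)\nu$, and let $\mathcal K\subseteq\mathcal H$ be closed, convex and symmetric, with standard Gaussian measure at least $e^{-\kappa\nu}$ in $\mathcal H$. Then for every $\xi\in(-1,1)^\nu$ there is $x\in\mathcal K$ such that $\xi+x\in[-1,1]^\nu$ has at least $\kappa\nu$ coordinates equal to $\pm1$.
- *Gaussian correlation* (Royen [16]). Under a centered Gaussian measure, an intersection of closed symmetric convex sets has measure at least the product of their measures.

**Lemma 2.** Let $\xi\in(-1,1)^\nu$. Consider at most $\kappa\nu$ linear forms, and $M$ positive semidefinite quadratic forms $Q_i$, on $\mathbb R^\nu$. There is an $x$ on which the linear forms vanish, such that
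$$Q_i(x)\le C\ln(2+M/\nu)\operatorname{tr}Q_i\quad\text{for all }i,$$
and $\xi+x\in[-1,1]^\nu$ has at least $\kappa\nu$ coordinates equal to $\pm1$.

*Proof.* If $\nu<1/\kappa$, there are no linear forms, and moving each coordinate to the nearest sign gives $Q_i(x)\le\nu\operatorname{tr}Q_i$.

Otherwise, let $G$ be standard Gaussian on the common kernel of the linear forms. For $Q_i\ne0$, diagonalization gives $\mathbb E\exp(Q_i(G)/(4\operatorname{tr}Q_i))\le\sqrt2$. So for large $C$, each required inequality fails at $G$ with probability at most $q=\min\{1/2,\kappa\nu/(2M)\}$. By Gaussian correlation, all hold with probability at least $(1-q)^M\ge e^{-\kappa\nu}$. Now apply partial coloring. ∎

We use the lemma to move a point $m\in\mathbb D^K$ to $\mathbb T^K$. Put
$$d_k=1-|m_k|^2,\qquad t_k=jm_k/|m_k|,\qquad W=\operatorname{diag}(\sqrt{d_k}\,t_k), \tag{2}$$
with $t_k=1$ if $m_k=0$. Then $m+W\xi\in\mathbb T^K$ for every $\xi\in\{\pm1\}^K$.

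Starting from $\xi=0$, we apply Lemma 2 in *rounds*, each time to the $\nu$ coordinates with $|\xi_k|<1$. Each round multiplies $\nu$ by at most $1-\kappa$.

## III. PI-MAC with Finite Feedback

**Theorem 2.** *Reliable communication with $L$-valued feedback:* A necessary condition for reliably sending the sources is
$$H(U_B|U_{B^c})\le\ln(1+\Gamma_B(L))\quad\text{for all nonempty }B. \tag{3}$$
It remains necessary if the error probability is only averaged over uniform $\theta$. A common source $U_1=\dots=U_K=U$ can be reliably sent if $H(U)<\ln(1+\Gamma_{[K]}(L))$.

### A. Converse

Fix $B$ and $\epsilon>0$, put $H=H(U_B|U_{B^c})$, and let $\theta$ be uniform. Given $\omega$ and the source sequences $u$, the $\ell$th feedback sequence determines codewords $x_k(\ell)\in\mathbb C^n$. Let
$$s_B(\ell)=\sum_{k\in B}e^{j\theta_k}x_k(\ell).$$
Then $\|s_B(\ell)\|^2=nz^*\Sigma_\ell z$, where $z_k=e^{j\theta_k}$ and $\Sigma_\ell$ is a normalized Gram matrix admissible in (1).

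The function $\max_\ell z^*\Sigma_\ell z$ has minimum at most $\Gamma_B(L)$, and its Lipschitz constant is bounded in terms of the $p_k$. Hence the event
$$E_1=\Big\{\max_\ell\|s_B(\ell)\|^2\le n(\Gamma_B(L)+\epsilon)\Big\}$$
has probability at least some $\beta>0$ that depends neither on $n$ nor on the code.

Let $E_2$ be the event that

- $P(u_B|u_{B^c})\le e^{-n(H-\epsilon)}$,
- $\big|\|Z^n\|^2-n\big|\le n\epsilon$, and
- $|\langle Z^n,s_B(\ell)\rangle|\le n\epsilon$ for every $\ell$.

The noise is independent of $(u,\theta,\omega)$ and $L$ is fixed, so $P(E_2)\to1$.

Condition on $(\theta,\omega,u_{B^c})$. On $E_1\cap E_2$, the output lies in one of $L$ fixed balls, with centers $s_{B^c}(\ell)$ and squared radius $n\rho$, where $\rho=1+\Gamma_B(L)+4\epsilon$. Each ball has volume at most $(\pi e\rho)^n$. On the same event, the density of the output given $u$ is
$$\pi^{-n}e^{-\|Z^n\|^2}\le\pi^{-n}e^{-n(1-\epsilon)}.$$
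Since the decoding regions are disjoint,
$$P(\text{correct},E_1,E_2)\le L\exp\{-n(H-2\epsilon-\ln\rho)\}.$$
If (3) fails, this tends to zero for small $\epsilon$. The error probability is then at least $\beta-o(1)$.

### B. Achievability

*Source coding:* All transmitters compress $U^n$ to the same index $w$, at a rate slightly above $H(U)$.

*Channel coding:* Fix matrices attaining (1). For each $\ell$, draw an i.i.d. circular Gaussian codebook with $\mathbb E[\bar X_kX_{k'}]=(1-\epsilon)(\Sigma_\ell)_{kk'}$. Codewords that violate a power constraint are replaced by zero and counted as errors; this has vanishing probability.

The receiver rounds $\theta$ to a point $\varphi$ of a finite grid of mesh $\delta$, and feeds back the best index for $\varphi$. The vectors $a(w)=\sum_ke^{j\varphi_k}x_k(w)$ form an i.i.d. Gaussian codebook of power $P\ge(1-\epsilon)\Gamma_{[K]}(L)$. The output differs from $v=a(w)+Z^n$ by $O(\delta\sqrt n)$ in norm.

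Minimum-distance decoding can therefore fail only if another $a(w')$ lies within $r=\|Z^n\|+O(\delta\sqrt n)$ of $v$. This event depends on $\theta$ only through $\varphi$. The direction of $a(w')$ is uniform, so for each $w'$ its conditional probability is at most $(r^2/\|v\|^2)^{n-1}$.

In probability, $\|Z^n\|^2/n\to1$ and $\|v\|^2/n\to1+P$. A union bound over $w'$ and the grid gives a code that is reliable for all $\theta$ at any rate below $\ln(1+(1-\epsilon)\Gamma_{[K]}(L))-O(\delta)$. Let $\epsilon,\delta\to0$. ∎

**Remark 1.** The power constraint in [1] is an expectation over the sources. If the feedback is a function of $\theta$ alone, (3) also holds under that constraint, imposed for every $\theta$. Take the $\Sigma_\ell$ to be the expected Gram matrices, and use Fano's inequality and the Gaussian maximum entropy bound at the minimizing $z$.

## IV. PI-MAC with Two or Three Feedback Values

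**Theorem 3.** *The threshold for separation:*

(a) For $L\le2$, the sources can be reliably sent only if
$$H(U_B|U_{B^c})\le\ln\Big(1+\sum_{k\in B}p_k\Big)\quad\text{for all nonempty }B.$$
If the inequalities are strict, a separate scheme without feedback suffices.

(b) For $L\ge3$ and $K\ge2$,
$$\Gamma_{[K]}(L)\ge\sum_kp_k+2\sqrt{p_1p_2}\cos(\pi/L), \tag{4}$$
with equality for $K=2$. A common source with $\ln(1+\sum_kp_k)<H(U)<\ln(1+\Gamma_{[K]}(L))$ can be reliably sent, but not by a separate scheme.

*Proof.* (a) Necessity follows from Lemma 1 and Theorem 2. For sufficiency, use Slepian-Wolf coding and independent Gaussian codebooks. The argument of Section III-B, applied to each set $B$ of wrongly decoded messages, gives the usual MAC region uniformly in $\theta$.

(b) Let $\Sigma_\ell$ have diagonal $(p_k)$ and $(1,2)$ entry $\sqrt{p_1p_2}\,e^{2\pi j\ell/L}$, with no other correlations. Then
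$$z^*\Sigma_\ell z=\sum_kp_k+2\sqrt{p_1p_2}\cos(\theta_2-\theta_1+2\pi\ell/L),$$
which gives (4). For $K=2$, each admissible matrix has a cross term of amplitude at most $2\sqrt{p_1p_2}$. Some value of $\theta_2-\theta_1$ is at distance at least $\pi/L$ from the peaks of all $L$ cross terms, so equality holds.

Finally, consider a reliable channel code for independent messages, and fix $\theta$ and the best $\omega$. For some $\ell$, decoding is correct and the $\ell$th feedback sequence occurs with probability at least $(1-o(1))/L$. The code without feedback that always uses the codewords for $\ell$ succeeds with at least this probability.

By the strong converse for the Gaussian MAC [17], codes with per-codeword power constraints and rates outside the capacity region have success probability tending to zero. So the sum rate is at most $\ln(1+\sum_kp_k)$, whereas lossless compression needs sum rate at least $H(U)$. ∎

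## V. PI-MAC with Fewer Feedback Values than Transmitters

**Theorem 4.** *The gain for $L\le K$:* For all powers and $1\le L\le K$,
$$\Gamma_{[K]}(L)\le\sum_kp_k+C\,(\max_kp_k)\,L\ln(eK/L). \tag{5}$$
For $3\le L\le K$, we also have $\Gamma(K,L)\ge K+cL$.

### A. Converse

Scale so that $\max_kp_k=1$, and fix admissible matrices, discarding any that are zero. Let $\lambda_\ell$ be the largest eigenvalue of $\Sigma_\ell$, and $u_\ell$ a corresponding unit eigenvector. We first find a point close to the torus at which each form has a margin $\lambda_\ell$. This margin will absorb the cross term created by rounding.

**Lemma 3.** There is $m\in\mathbb D^K$ such that
$$\|m\|_\ell^2\le\operatorname{tr}\Sigma_\ell-\lambda_\ell\ \text{ for all }\ell,\qquad \sum_kd_k\le3L, \tag{6}$$
$$\sum_{\ell,k}\exp\Big(\frac{|(\Sigma_\ell m)_k|^2}{4\lambda_\ell}\Big)\le4KL. \tag{7}$$

*Proof.* Start at $m=0$ and take $\delta^{-2}$ random steps, where $\delta^{-2}$ is an integer. At the current point, with $t_k$ as in (2), let $\mathcal T=\{(\xi_kt_k)_k:\xi\in\mathbb R^K\}$ and
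$$\mathcal H=\{h\in\mathcal T:\ u_\ell^*h=0,\ \operatorname{Re}(m^*\Sigma_\ell h)=0\text{ for all }\ell\}.$$
This real subspace has dimension at least $K-3L$. Let $h$ be the sum of a real orthonormal basis of $\mathcal H$ with independent uniform signs, and replace $m$ by $m+\delta h$.

The first-order terms vanish. Thus $|m_k|^2$ increases by exactly $\delta^2|h_k|^2$, and $\|m\|_\ell^2$ by exactly $\delta^2\|h\|_\ell^2$.

On $\mathcal H$, the form $\Sigma_\ell$ agrees with the positive semidefinite form $\Sigma_\ell-\lambda_\ell u_\ell u_\ell^*$. The trace of a positive semidefinite form on $\mathcal H$ is at most its trace on $\mathcal T$. So, conditionally on the past,
$$\mathbb E\|h\|_\ell^2\le\operatorname{tr}\Sigma_\ell-\lambda_\ell,\qquad \mathbb E|h_k|^2\le1,\qquad K-3L\le\|h\|^2\le K.$$
Each accumulated increase differs from the sum of its conditional means by a martingale of variance $O(\delta^2)$. Hence, as $\delta\to0$, the final point satisfies (6) and $|m_k|\le1$ up to $o(1)$, with probability tending to one.

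The $k$th row of $\Sigma_\ell$ has squared norm $(\Sigma_\ell^2)_{kk}\le\lambda_\ell$. Using $\cosh y\le e^{y^2/2}$ at every step, the final value $g=(\Sigma_\ell m)_k$ satisfies
$$\mathbb E\,e^{\operatorname{Re}(\bar sg)}\le e^{\lambda_\ell|s|^2/2}\qquad(s\in\mathbb C).$$
Average over $s\sim\mathcal{CN}(0,1/\lambda_\ell)$ to obtain $\mathbb E\,e^{|g|^2/(4\lambda_\ell)}\le2$. Therefore (7) holds with probability at least $1/2$. Choose a good outcome for each small $\delta$, and take a limit point. ∎

We now round $m$ as in Section II-C. Put $\Lambda=\ln(eK/L)\ge1$ and
$$b_\ell(x)=\operatorname{Re}(m^*\Sigma_\ell Wx),\qquad Q_\ell(x)=\|Wx\|_\ell^2 .$$
On any $\nu$ coordinates, $Q_\ell$ has trace at most $\min\{\nu,3L\}$.

*Rounds with $\nu\ge2L/\kappa$.* Apply Lemma 2 to the forms $Q_\ell$, with the $2L$ linear constraints
$$b_\ell(x)=0,\qquad \operatorname{Re}\big((W\xi)^*\Sigma_\ell Wx\big)=0 .$$
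Each round leaves $b_\ell(\xi)$ unchanged and increases $Q_\ell(\xi)$ by at most $CL$. There are at most $C\Lambda$ such rounds. After them, $b_\ell(\xi)=0$ and $Q_\ell(\xi)\le CL\Lambda$.

*Rounds with $\nu<2L/\kappa$.* Let $J$ be the set of the $\nu$ remaining coordinates, and put
$$a_\ell=\frac1{4\lambda_\ell\nu}\sum_{k\in J}|(\Sigma_\ell m)_k|^2 .$$
By Jensen's inequality and (7), $\sum_\ell e^{a_\ell}\le4KL/\nu$. So at most $\kappa\nu$ indices have $e^{a_\ell}>4KL/(\kappa\nu^2)$. For these we impose $b_\ell(x)=0$.

For every other index, $a_\ell\le C\ln(eK/\nu)$ because $L\le K$. The quadratic form $b_\ell^2$ then has trace at most $C\lambda_\ell\nu\ln(eK/\nu)$ on $J$. Apply Lemma 2 to these forms and to all the $Q_\ell$. Since $\ln(eK/\nu)\le C\Lambda\ln(2+L/\nu)$, the step satisfies, for every $\ell$,
$$\|Wx\|_\ell\le C\sqrt{\nu\ln(2+L/\nu)},\qquad |b_\ell(x)|\le C\sqrt{\lambda_\ell\Lambda\nu}\,\ln(2+L/\nu).$$

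Since $\nu$ decreases geometrically from below $2L/\kappa$, these bounds sum to at most $C\sqrt L$ and $C\sqrt{\lambda_\ell L\Lambda}$. The final point $z=m+W\xi\in\mathbb T^K$ therefore satisfies
$$\begin{aligned}
z^*\Sigma_\ell z&=\|m\|_\ell^2+2b_\ell(\xi)+Q_\ell(\xi)\\
&\le\operatorname{tr}\Sigma_\ell-\lambda_\ell+2C\sqrt{\lambda_\ell L\Lambda}+CL\Lambda\\
&\le\operatorname{tr}\Sigma_\ell+(C^2+C)L\Lambda .
\end{aligned}$$
This proves (5).

### B. Achievability

We use random beams. Asking for many good beams at each grid point lets us use a grid whose mesh does not depend on $K$.

**Lemma 4.** Let $a\ge\sqrt K$, and suppose $q=P(\sum_{k=1}^K\cos\theta_k\ge a)>0$ for independent uniform phases. If $Lq\ge CK\ln(2/q)$, then $\Gamma(K,L)\ge(a-\sqrt K)^2$.

*Proof.* Let $v_1,\dots,v_L$ be independent and uniform on $\mathbb T^K$, and put $\Sigma_\ell=v_\ell v_\ell^*$. An $L\times K$ matrix with independent centered entries of modulus at most one has norm at most $C(\sqrt L+\sqrt K)$ with probability at least $3/4$ [18]. Since $L\ge K$, on this event
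$$\sum_\ell|v_\ell^*x|^2\le C_1L\|x\|^2\quad\text{for all }x, \tag{8}$$
with $C_1$ an absolute constant.

Let $M=\lceil\pi\sqrt{2C_1/q}\rceil$, and consider the $M^K$ points $z'$ whose coordinates are $M$th roots of unity. By the Chernoff bound, with probability at least $1-M^Ke^{-Lq/8}\ge1/2$, every such point has at least $Lq/2$ indices with $|v_\ell^*z'|\ge a$. Fix beams that have this property and satisfy (8).

Every $z\in\mathbb T^K$ has a grid point with $\|z-z'\|^2\le\pi^2K/M^2$. By (8), one of the good indices of $z'$ satisfies
$$|v_\ell^*(z-z')|^2\le\frac{2C_1\pi^2K}{qM^2}\le K.$$
For that index, $|v_\ell^*z|\ge a-\sqrt K$. ∎

Apply the lemma to $K'$ transmitters with $a=3\sqrt{K'}$. By the central limit theorem, $q$ is bounded below for large $K'$. So there are integers $K_0,C_0$ such that $\Gamma(K',L)\ge4K'$ whenever $K'\ge K_0$ and $L\ge C_0K'$.

Appending an identity block to each matrix gives
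$$\Gamma(K,L)\ge\Gamma(K',L)+K-K'\qquad(K'\le K).$$
If $L\ge C_0K_0$, take $K'=\lfloor L/C_0\rfloor$. If $3\le L<C_0K_0$, then (4) gives $\Gamma(K,L)\ge K+1$. In both cases $\Gamma(K,L)\ge K+cL$, and Theorem 4 is proved. ∎

## VI. PI-MAC with More Feedback Values than Transmitters

For a uniform phase $\phi$, let
$$I_0(s)=\mathbb E\,e^{s\cos\phi},\qquad \mathcal I(x)=\sup_{s\ge0}\{sx-\ln I_0(s)\}.$$
The function $\mathcal I$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$, and $\mathcal I(x)\sim x^2$ at zero. Let $\psi$ be its inverse.

**Theorem 5.** *The gain for $L\gg K$:* If $K\to\infty$ and $L/K\to\infty$, then
$$\Gamma(K,L)=(1+o(1))\,K^2\,\psi\Big(\frac{\ln(L/K)}K\Big)^2 .$$
In particular, $\Gamma(K,L)=(1+o(1))K\ln(L/K)$ if also $\ln L=o(K)$.

Put $R=L/K$. By passing to subsequences, we may assume that $(\ln R)/K\to r\in[0,\infty]$.

### A. Converse

Fix admissible matrices with all $p_k=1$. A random $z$ and a union bound would give $K\ln L$. The next lemma is what replaces $L$ by $L/K$ without changing the constant.

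**Lemma 5.** Let $0<\epsilon<1$ and $\tau>1$, and suppose that $2(1+L\tau e^{1-\tau})\le\epsilon^2K$. Then there is $m\in\mathbb D^K$ with $\sum_kd_k\le\epsilon K$ and $\|m\|_\ell^2\le(\tau+1)K$ for all $\ell$.

*Proof.* We run a walk from $m=0$, with a clock $s$ starting at zero. Let $A=\{k:|m_k|<1\}$, and let $F$ be the set of indices for which $\|m\|_\ell^2$ has reached $\tau K$ at some time.

Let $\mathcal H$ be the complex space of vectors $h$ supported on $A$ such that $m^*h=0$, and $m^*\Sigma_\ell h=0$ for all $\ell\in F$. Let $h$ be the sum of an orthonormal basis of $\mathcal H$ with independent uniform phases. Replace $m$ by $m+\delta h$ and $s$ by $s+\delta^2|A|$. Stop as soon as
$$s\ge K,\qquad\text{or}\qquad |A|\le\epsilon K,\qquad\text{or}\qquad |F|+1>\epsilon^2K.$$
There are $O(\delta^{-2})$ steps, and every threshold on $m$ or $s$ is overshot by $O(\delta)$. Here all parameters other than $\delta$ are fixed.

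Before stopping, $\dim\mathcal H\ge(1-\epsilon)|A|$, and each step increases $\|m\|^2$ by exactly $\delta^2\dim\mathcal H$. Either of the first two stopping conditions therefore gives $\|m\|^2\ge(1-\epsilon)K$.

To control the third, fix $\ell\notin F$. Put $y=\|m\|_\ell^2$ and $\sigma=\mathbb E\|h\|_\ell^2\le|A|$, with expectations conditional on the past. By circular symmetry and the Cauchy-Schwarz inequality, the increment $D$ of $y$ satisfies
$$\mathbb ED=\delta^2\sigma,\qquad \mathbb ED^2\le2\delta^2y\sigma+O(\delta^3).$$
Let $b=K/(\tau-1)$ and $\Phi(y,s)=(b+s)^{-1}e^{y/(b+s)}$. By Taylor's formula, the conditional mean increment of $\Phi$ is at most
$$\delta^2\,\Phi\cdot\Big(\frac1{b+s}+\frac y{(b+s)^2}\Big)(\sigma-|A|)+O(\delta^3)\le O(\delta^3).$$
Stop $\Phi$ when $\ell$ enters $F$. Since $\Phi$ increases in $y$ and decreases in $s$,
$$P(\ell\text{ enters }F)\le\frac{\Phi(0,0)}{\Phi(\tau K,K)}+o(1)=\tau e^{1-\tau}+o(1).$$
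By Markov's inequality, the third stopping condition occurs with probability at most $1/2+o(1)$.

After $\ell$ enters $F$, each step increases $y$ by exactly $\delta^2\|h\|_\ell^2$. The conditional means of these increases sum to at most $K+o(1)$, and the fluctuation has variance $O(\delta^2)$. So with probability tending to one, all forms end below $(\tau+1)K+o(1)$. Choose a good outcome for each small $\delta$, and take a limit point. ∎

*Case $r=0$.* Fix $\epsilon$ and take $\tau=(1+\epsilon)\ln R$. Lemma 5 applies for large $K$ and $R$. Round its point $m$ using the forms $\|Wx\|_\ell^2$ and no linear constraints.

In a round with $\nu=\alpha K$, each trace is at most $K\min\{\alpha,\epsilon\}\le K\sqrt{\alpha\epsilon}$. Hence
$$\|Wx\|_\ell\le C(\alpha\epsilon)^{1/4}\sqrt{K\ln(2+R/\alpha)} .$$
Summing over the geometrically decreasing $\alpha\le1$ gives $\|W\xi\|_\ell\le C\epsilon^{1/4}\sqrt{K\ln R}$. Thus
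$$\sqrt{\Gamma(K,L)}\le\sqrt{(\tau+1)K}+C\epsilon^{1/4}\sqrt{K\ln R}.$$
Since $\epsilon$ is arbitrary, $\Gamma(K,L)\le(1+o(1))K\ln R$, as required.

*Case $0<r<\infty$.* Let $z$ be uniform on $\mathbb T^K$. Every monomial in $z$ and $\bar z$ has mean zero or one, and the entries of $\Sigma_\ell$ have modulus at most one. Expanding the powers gives
$$\mathbb E\|z\|_\ell^{2i}\le\mathbb E\Big|\sum_kz_k\Big|^{2i}\qquad(i=0,1,2,\dots).$$
The function $I_0$ is an even power series with nonnegative coefficients. So, by rotation invariance,
$$\mathbb E\,I_0(s\|z\|_\ell)\le\mathbb E\,I_0\Big(s\Big|\sum_kz_k\Big|\Big)=I_0(s)^K .$$
For $\psi(r)<x<1$, choose $s$ with $sx-\ln I_0(s)>r$. Since $\ln I_0(y)\sim y$ as $y\to\infty$,
$$P\big(\max_\ell\|z\|_\ell\ge xK\big)\le\frac{L\,I_0(s)^K}{I_0(sxK)}\to0 .$$
Therefore $\Gamma(K,L)\le x^2K^2$ for large $K$.

*Case $r=\infty$.* Use the trivial bound $\Gamma(K,L)\le K^2$.

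### B. Achievability

Suppose that $r<\infty$, and take $a=(1-\epsilon)K\psi((\ln R)/K)$ in Lemma 4. Then $a/\sqrt K\to\infty$. Cramér's theorem for $r>0$, and the moderate deviation principle for $r=0$ [19], give
$$\ln(1/q)=(1+o(1))K\,\mathcal I(a/K).$$
By convexity, $K\mathcal I(a/K)\le(1-\epsilon)\ln R$. So eventually $Lq/K\ge R^{\epsilon/2}\ge C\ln(2/q)$, and Lemma 4 gives $\Gamma(K,L)\ge(1-o(1))a^2$. Let $\epsilon\to0$.

The case $r=\infty$ follows because $\Gamma$ is nondecreasing in $L$ and $\psi$ tends to one. This completes the proof of Theorem 5. ∎

**Corollary 1.** *The loss of separation:* Let every $p_k$ equal a fixed $p>0$, and let $K\to\infty$ with $L=L(K)$. The supremum of the joint entropies that can be reliably sent exceeds the corresponding supremum for separate schemes by
$$\ln\frac{1+p\,\Gamma(K,L)}{1+pK}.$$
This tends to zero if and only if $L/K\to0$. If $L/K\to\infty$ and $\ln L=o(K)$, it equals $\ln\ln(L/K)+o(1)$.

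*Proof.* The expression follows from Theorem 2 and the proof of Theorem 3. The first claim follows from Theorem 4 and monotonicity in $L$, and the second from Theorem 5. ∎

## VII. Conclusion

Under per-codeword power constraints, the separation theorem for the PI-MAC survives one bit of feedback and fails with three feedback values. With many transmitters of equal received power, the loss in joint entropy stays negligible until the number of feedback values is comparable to the number of transmitters. Well beyond that point, Theorem 5 gives the power gain to first order.

**Remark 2.** These results concern vanishing error probability, with the block length tending to infinity before $K$. The probability $\beta$ in Section III-A may be very small for large $K$, so the converses do not cover a fixed outage probability. For $L\ge3$, we have shown (3) to be sufficient, with strict inequalities, only for a common source.

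The two bounds of Theorem 4 differ by a factor of order $\ln(eK/L)$, which we have not removed. We conjecture that the lower bound has the right order, that is, $\Gamma(K,L)\le K+CL$ for all $K$ and $L$.
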